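# SOBOLEV INEQUALITIES, MEASURABLE SPACE-FILLING CURVES AND NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $1\le p\le 2$ and $d>p$. Let a standard probability space carry a densely defined $p$-energy with a contraction property, such as a gradient integral, a graph energy or a conservative Dirichlet form. We prove that the Sobolev inequality of dimension $d$ holds if and only if there is one measure-preserving map from $[0,1]$ along which all functions of unit energy have, uniformly, an $L_p$ modulus of continuity $O(h^{1/d})$. The constants in the two statements agree up to factors depending only on $p$ and $d$. No metric, doubling condition or local Poincaré inequality is assumed. The map is measurable, and is not claimed to be continuous or one-to-one. For $p=2$ and a stratified design along this map, the univariate Bernstein-Durrmeyer estimator has MISE $O(n^{-2\alpha/(d+2\alpha)})$ for smoothness $0<\alpha\le1$.

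*Mathematics Subject Classification:* 62G08, 46E35, 46E36.
*Keywords:* space-filling curves, Sobolev inequality, nonparametric regression, Bernstein-Durrmeyer polynomials, Kadison-Singer problem.

## 1. Introduction and problem statement

Let $(X,\mu)$ be a standard Borel probability space, and suppose that an unknown function $f\colon X\to\mathbb R$ is to be recovered from the data

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

For the cube $X=[0,1]^d$, Rafajłowicz and Skubalska-Rafajłowicz [18] reduced this problem to a univariate one. They take a space-filling curve $\Phi\colon[0,1]\to X$, split $[0,1]$ into intervals $T_i$, observe $f$ at $x_i=\Phi(t_i)$ with $t_i\in T_i$, and estimate $f\circ\Phi$ by

$$\hat g_n(t)=\sum_{i=1}^n y_i\int_{T_i}R_N(t,\tau)\,d\tau,\qquad R_N(t,\tau)=(N+1)\sum_{k=0}^N B_k^{(N)}(t)B_k^{(N)}(\tau), \tag{2}$$

where $B_k^{(N)}(t)=\binom Nk t^k(1-t)^{N-k}$. The reduction keeps the optimal rate because $\Phi$ preserves measure and has Hölder exponent $1/d$.

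For an integrated loss, the Hölder property is needed only in the mean. Put

$$\omega_p(g,h)=\sup_{0<u\le h}\Big(\int_0^{1-u}|g(t+u)-g(t)|^p\,dt\Big)^{1/p},\qquad 0<h\le1,$$

and let a functional $\mathcal E$ measure the roughness of functions on $X$. We ask which spaces admit a map $\Phi\colon[0,1]\to X$ with the following properties.

**C1)** $\Phi$ is measurable and carries the Lebesgue measure to $\mu$.

**C2)** $\omega_p(f\circ\Phi,h)\le S\,h^{1/d}\,\mathcal E(f)^{1/p}$ for all $0<h\le 1$ and all $f$ with $\mathcal E(f)<\infty$.

A map satisfying C1) will be called a *curve*. We assume that $\mathcal E\colon L_p(\mu)\to[0,\infty]$ is a *$p$-energy*, in the following sense.

**E1)** Functions of finite energy are dense in $L_p(\mu)$.

**E2)** If $\psi=(\psi_1,\dots,\psi_r)\colon\ell_p^m\to\ell_p^r$ has Lipschitz constant $\Lambda$, and $f_1,\dots,f_m$ have finite energy, then

$$\sum_{j=1}^r\mathcal E\big(\psi_j(f_1,\dots,f_m)\big)\le\Lambda^p\sum_{i=1}^m\mathcal E(f_i).$$

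Our main result, Theorem 2, answers the question for $1\le p\le2$ and real $d>p$. A curve satisfying C2) exists exactly when the Sobolev inequality

$$\min_{c\in\mathbb R}\|f-c\|_{p^*}\le S'\,\mathcal E(f)^{1/p},\qquad p^*=\frac{pd}{d-p}, \tag{3}$$

holds. The best constants $S$ and $S'$ are comparable up to factors depending only on $p$ and $d$.

**Remark 1.** Condition E2) is immediate for $\iint|f(x)-f(y)|^pJ(dx,dy)$, and so for weighted graphs. It passes to Dirichlet forms of conservative symmetric Markov semigroups, which are limits of such expressions with $p=2$. It also holds for $\int|\nabla f|^p\,d\mu$ on a domain or a Riemannian manifold, because $|\nabla f|^p$ is a constant multiple of the average of $|\partial_vf|^p$ over unit vectors $v$. Contraction properties of this kind are studied in [11].

Section 2 constructs a curve from a sequence of averaging kernels. Section 3 derives such kernels from (3) and proves the equivalence. Section 4 returns to the estimator (2). Known tools are collected in Appendix A, and the main technical lemma is proved in Appendix B.

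The equivalence is of interest for the following reasons.

1) It shows that the reduction of [18] does not rest on the geometry of the cube. One global inequality suffices, and no logarithmic factor is lost.

2) Symmetrization (see [14]) also passes to one variable, but through an ordering of $X$ that depends on $f$. Here one curve serves all $f$, as it must when $f$ is unknown.

3) It gives a new characterization of uniform heat kernel bounds in dimension $d>2$ (Corollary 1).

4) On a finite graph it turns an isoperimetric inequality into a numbering of the vertices that behaves, in the mean, like the Hilbert order of a grid (Corollary 2).

**Remark 2.** The space $X$ may be disconnected and $\mu$ may have atoms, so neither continuity nor injectivity of $\Phi$ can be expected in general. The proof establishes existence and gives no efficient algorithm.

The transfer of smoothness along Peano curves goes back to Garsia [8] and Milne [15]; see [19] for a recent use. These works concern the cube. In a doubling metric space with Poincaré inequalities on balls, one can order the dyadic cubes of Christ [4], but (3) implies neither of these assumptions. On graphs, the depth-first order at most doubles the total variation [12], which corresponds to $d=p=1$ for unweighted connected graphs. The tree wavelets of [9] assume smoothness relative to a given tree. The hierarchical decompositions of Räcke [17] exist for all graphs and lose logarithmic factors. We know of no earlier result that derives C2) from (3) alone.

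Logarithms are avoided here by the theorem of Marcus, Spielman and Srivastava [13]. Its use for repeated halving is taken from [16], and its use for rounding under small effective resistances from [10].

## 2. Space-filling curves from averaging kernels

An *averaging kernel* is a symmetric measurable function $K\ge0$ on $X\times X$ with $\int K(x,y)\,d\mu(y)=1$ for almost every $x$. The same letter denotes its integral operator. Fix averaging kernels $K_0,K_1,\dots$ with $K_j\le2^j$, so that $K_0=1$. For $0<\gamma<1$ put

$$D_{j,p}(f)=\iint|f(x)-f(y)|^pK_j(x,y)\,d\mu\,d\mu,\qquad Q_{j,p}(f)=\sum_{i=0}^j2^{-\gamma(j-i)}D_{i,p}(f).$$

The index $p$ is omitted when $p=2$.

A *soft partition* $\mathcal P$ is a finite indexed family of nonnegative functions $\rho$, called cells, whose sum is $1$. A cell has mass $|\rho|=\int\rho\,d\mu>0$. We write

$$f_\rho=\frac1{|\rho|}\int\rho f\,d\mu,\qquad V(\mathcal P,f)=\sum_{\rho\in\mathcal P}\int\rho\,(f-f_\rho)^2\,d\mu .$$

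To *merge* cells means to divide them into groups and replace each group by its sum. The following lemma, proved in Appendix B, is the core of the paper.

**Lemma 1.** *There are $\theta_0\in(0,1)$ and $C$, depending only on $\gamma$, with the following property. Let $k\ge2$ be an integer, $b=2^k$, $0<\theta\le\theta_0$ and $m_l=\theta b^{-l}$. Then there are soft partitions $\mathcal P_0,\mathcal P_1,\dots$ such that $\mathcal P_l$ arises by merging cells of $\mathcal P_{l+1}$, all masses in $\mathcal P_l$ lie in $[m_l,3m_l]$, and*

$$V(\mathcal P_l,f)\le C\sum_{i\ge l}25^{\,i-l}\,Q_{ki}(f)\qquad\text{for all } f\in L_2(\mu). \tag{4}$$

THEOREM 1. *Let $1\le p\le2$, $0<s<1/p$ and $A(f)=\sup_j2^{js}D_{j,p}(f)^{1/p}$. Suppose that the functions with $A(f)<\infty$ are dense in $L_p(\mu)$. Then there is a curve $\Phi$ such that*

$$\omega_p(f\circ\Phi,h)\le C_{p,s}\,A(f)\,h^s,\qquad f\in L_p(\mu),\quad 0<h\le1 .$$

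P r o o f. Take $\gamma=(1+ps)/2$, the least $k\ge2$ with $2^{kps}\ge50$, and any $\theta\in(\theta_0/b,\theta_0]$. Apply Lemma 1. Constants below depend only on $p$ and $s$.

*Passage to the exponent $p$.* Put

$$V_{l,p}(f)=\sum_{\rho\in\mathcal P_l}\frac1{|\rho|}\iint|f(x)-f(y)|^p\rho(x)\rho(y)\,d\mu\,d\mu ,$$

so that $V_{l,2}(f)=2V(\mathcal P_l,f)$. For $p<2$ we use the classical formula

$$|u-v|^p=c_p\int_0^\infty|e^{\mathrm i\xi u}-e^{\mathrm i\xi v}|^2\,\xi^{-1-p}\,d\xi .$$

Apply (4) to $\cos\xi f$ and $\sin\xi f$, add, and integrate in $\xi$. For every $1\le p\le2$ we get $V_{l,p}\le C\sum_{i\ge l}25^{i-l}Q_{ki,p}$. Since $\gamma>ps$, we have $Q_{j,p}(f)\le CA(f)^p2^{-jps}$. Jensen's inequality and the choice of $k$ now give

$$\sum_{\rho\in\mathcal P_l}\int\rho\,|f-f_\rho|^p\,d\mu\le V_{l,p}(f)\le CA(f)^p\,m_l^{ps}. \tag{5}$$

*Construction of $\Phi$.* Assign to the cells nested intervals $I_\rho$ of length $|\rho|$, so that the intervals of each level partition $[0,1)$. The step functions $M_lf=\sum_{\rho\in\mathcal P_l}f_\rho1_{I_\rho}$ form a martingale.

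We may regard $X$ as a Borel subset of $[0,1]$. For $t\in I_\rho$, $\rho\in\mathcal P_l$, let $\kappa_l(t)$ be the probability measure $\rho\mu/|\rho|$. Apply martingale convergence to a countable dense subset of $C[0,1]$. It shows that $\kappa_l(t)$ has a weak limit $\kappa(t)$ for almost every $t$, and that $\int_{I_\rho}\kappa(t)\,dt=\rho\mu$ for every cell.

Let $t$ be uniform, and let $x$ have conditional law $\kappa(t)$. Then $x$ has law $\mu$, and the left side of (5) equals $\mathbb E|f(x)-M_lf(t)|^p$. This tends to zero for a dense set of $f$. It therefore tends to zero for all $f\in L_p(\mu)$, since the $M_l$ are contractions. The choice $f(x)=x$ shows that $x=\Phi(t)$ almost surely for a measurable $\Phi$. Thus C1) holds.

*The modulus of continuity.* Let $g=f\circ\Phi$ and $M_{-1}f=\int f\,d\mu$. By (5), $\|g-M_lf\|_p\le CA(f)m_l^s$ for $l\ge0$. Also $\|g-M_{-1}f\|_p^p\le D_{0,p}(f)\le A(f)^p$. Hence $v_l=M_lf-M_{l-1}f$ satisfies $\|v_l\|_p\le CA(f)m_l^s$.

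All steps of $v_l$ have length at least $m_l$. Summation over its jumps gives

$$\omega_p(v_l,h)\le2\min\{1,(h/m_l)^{1/p}\}\,\|v_l\|_p .$$

Since $0<s<1/p$, it follows that

$$\omega_p(g,h)\le CA(f)\sum_{l\ge0}\min\{1,(h/m_l)^{1/p}\}\,m_l^s\le CA(f)\,h^s.\qquad\square$$

## 3. Equivalence with the Sobolev inequality

We pass through the Faber-Krahn inequality

$$\|f\|_p\le S\,\mu(f\ne0)^{1/d}\,\mathcal E(f)^{1/p}\qquad\text{whenever }\mu(f\neq0)\le1/2 . \tag{6}$$

Like (3), it is required for functions of finite energy. In this section constants $C$ depend only on $p$ and $d$.

**Lemma 2.** *If a $p$-energy satisfies (6), then there are averaging kernels $K_j\le2^j$ such that $D_{j,p}(f)\le CS^p2^{-jp/d}\mathcal E(f)$ for all $j\ge0$ and all $f$ of finite energy.*

P r o o f. For $j=0$, apply (6) to $(f-c)_+$ and $(f-c)_-$, where $c$ is a median of $f$.

Let $h=2^{-j}\le1/2$. The averaging kernels bounded by $1/h$ form a convex weak-$*$ compact set. By AR 1 of Appendix A, it suffices to treat one finite family $F=(f_1,\dots,f_m)$ at a time. Write $\mathcal E(F)=\sum_i\mathcal E(f_i)$, and let $|\cdot|$ be the $\ell_p^m$ norm. We must show that

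$$\inf_{K\le 1/h}\iint|F(x)-F(y)|^pK(x,y)\,d\mu\,d\mu\le CS^ph^{p/d}\mathcal E(F), \tag{7}$$

with $C$ independent of $m$.

Let $\nu$ be the law of $F$. For $0<u\le 1/2$, let $r_u(z)$ be the least radius of a closed ball about $z\in\mathbb R^m$ that has $\nu$-measure at least $u$. The function $r_u$ is 1-Lipschitz. The open ball $U(z)$ about $z$ of radius $r_u(z)$ has measure at most $u$.

*A bound for the radii.* Take finitely many disjoint Borel sets $A_i\subset\mathbb R^m$ of diameter at most $\epsilon$, and points $a_i\in A_i$. Put

$$\psi_i(z)=\nu(A_i)^{1/p}\big(r_u(z)-2|z-a_i|-2\epsilon\big)_+ .$$

If $\psi_i(z)>0$, then $A_i\subset U(z)$. Hence

$$\sum_i|\psi_i(z)-\psi_i(z')|^p\le2u\cdot3^p|z-z'|^p .$$

If $\psi_i(z)>0$, then also $|z-a_i|<r_u(z)-|z-a_i|\le r_u(a_i)$. Thus $\psi_i$ vanishes outside $U(a_i)$, and (6) applies to $\psi_i(F)$. Together with E2) it gives

$$\sum_i\int\psi_i^p\,d\nu\le2\cdot3^pS^pu^{1+p/d}\mathcal E(F).$$

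Let the sets $A_i$ exhaust $\mathbb R^m$ and let $\epsilon\to0$. The same bound follows for $\iint(r_u(z)-2|z-a|)_+^p\,d\nu(a)\,d\nu(z)$. For $v<u$, restrict $a$ to the closed ball of radius $r_v(z)$ about $z$. This yields

$$\|(r_u-2r_v)_+\|_{L_p(\nu)}\le6S\,(u/v)^{1/p}\,u^{1/d}\,\mathcal E(F)^{1/p}. \tag{8}$$

Put $h_i=2^{-i^2}h$. For $\nu$-almost every $z$ we have $r_u(z)=O(u^{1/m})$ as $u\to0$, because the derivative of the Lebesgue measure with respect to $\nu$ is finite $\nu$-almost everywhere. Therefore $2^ir_{h_i}(z)\to0$, and

$$r_h\le\sum_{i\ge0}2^i\,(r_{h_i}-2r_{h_{i+1}})_+\qquad\nu\text{-a.e.}$$

The series $\sum_i2^{\,i+(2i+1)/p-i^2/d}$ converges, so (8) gives

$$\|r_h\|_{L_p(\nu)}\le CSh^{1/d}\mathcal E(F)^{1/p}. \tag{9}$$

*A kernel.* We use a greedy selection of Vitali type. Let $R=r_h+\epsilon$. Given $a_1,\dots,a_{i-1}$, call $z$ admissible if $|z-a_l|>3R(z)$ for all $l<i$. Choose an admissible $a_i$ for which $R(a_i)$ is at most twice the infimum of $R$ over admissible points.

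For $l<i$ we have $R(a_l)\le2R(a_i)$. Hence the closed balls $B_i$ with centres $a_i$ and radii $R(a_i)$ are disjoint. Each has measure at least $h$, so the process stops. At that moment every $z$ is within $3R(z)$ of some centre.

For $z\in B_i$ this centre can be taken to be $a_i$. Indeed, if $z$ was admissible at step $i$, then $R(a_i)\le2R(z)$. Otherwise, for some $l<i$,

$$3R(a_i)<|a_i-a_l|\le R(a_i)+3R(z),$$

and again $R(a_i)\le 2R(z)$.

Pulling back by $F$, we obtain a partition of $X$ into sets $X_i$ with $\mu(X_i)\ge h$, such that $|F-a_i|\le3R(F)$ on $X_i$. For the kernel $K=\sum_i1_{X_i\times X_i}/\mu(X_i)$, the integral in (7) is at most $6^p\int R^p\,d\nu$. Now (7) follows from (9) as $\epsilon\to0$. □

THEOREM 2. *Let $1\le p\le2$ and $p<d<\infty$, and let $\mathcal E$ be a $p$-energy on a standard probability space. The following are equivalent.*

1) *The Sobolev inequality (3) holds.*
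2) *The Faber-Krahn inequality (6) holds.*
3) *There is a map $\Phi$ satisfying* C1) *and* C2).

*If one statement holds with constant $S$, the other two hold with constant $C_{p,d}\,S$.*

P r o o f. 1) ⇒ 2). If $\mu(f\ne0)\le1/2$, then $|c|\le2\|f-c\|_{p^*}$ for every $c$. Hence $\|f\|_{p^*}\le3\min_c\|f-c\|_{p^*}$, and Hölder's inequality gives (6).

2) ⇒ 3). Take the kernels of Lemma 2 and $s=1/d<1/p$. Then $A(f)\le CS\mathcal E(f)^{1/p}$. By E1), Theorem 1 applies.

3) ⇒ 2). Let $0<a=\mu(f\neq0)\le1/2$ and $g=f\circ\Phi$. Split $[0,1]$ into intervals $I$ of equal length $h\in[2a,4a]$. The function $g$ vanishes on at least half of each $I$. Therefore

$$\|f\|_p^p\le\frac2h\sum_I\int_I\int_I|g(t)-g(t')|^p\,dt\,dt'\le4\,\omega_p(g,h)^p\le4S^p(4a)^{p/d}\mathcal E(f).$$

2) ⇒ 1). This is the truncation argument of [1]. After subtracting a median, taking positive and negative parts and truncating, we may assume that $f\ge0$ is bounded and $\mu(f>0)\le1/2$. For $k\in\mathbb Z$ put

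$$f_k=\min\{(f-2^k)_+,2^k\},\qquad u_k=2^{kp^*}\mu(f>2^k),\qquad U=\sum_ku_k<\infty .$$

By E2), $\sum_k\mathcal E(f_k)\le\mathcal E(f)$. Applying (6) to $f_k$ gives $u_{k+1}\le2^{p^*}S^pu_k^{p/d}\mathcal E(f_k)$. Bound $u_k$ by $U$ on the right and sum over $k$. This gives $U^{p/p^*}\le2^{p^*}S^p\mathcal E(f)$. Finally, $\|f\|_{p^*}^{p^*}\le2^{p^*}U$. □

COROLLARY 1. *Let $d>2$, and let $\mathcal E$ be the Dirichlet form of a strongly continuous conservative symmetric Markov semigroup on $L_2(\mu)$. A curve satisfying* C2) *with $p=2$ exists if and only if the semigroup has a spectral gap and a heat kernel bounded by a constant times $t^{-d/2}$ for $0<t\le1$.*

P r o o f. By the theorem of Varopoulos [21] (see [5, Section 2.4]), the heat kernel bound is equivalent to $\|f\|_{2^*}^2\le \mathrm{const}\cdot(\mathcal E(f)+\|f\|_2^2)$. This inequality and the spectral gap together are equivalent to (3). □

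COROLLARY 2. *Let $d>1$. Suppose that a graph with $n$ vertices and edge weights $w\ge0$ satisfies $(\#A)^{1-1/d}\le S\,w(\partial A)$ for every set $A$ of at most $n/2$ vertices. Then the vertices can be numbered $x_1,\dots,x_n$ so that, for all $f$ and all $1\le r<n$,*

$$\sum_{i=1}^{n-r}|f(x_{i+r})-f(x_i)|\le C_d\,S\,r^{1/d}\sum_{\{x,y\}}w_{xy}|f(x)-f(y)| .$$

P r o o f. Let $\mu$ be uniform, let $p=1$, and let $\mathcal E(f)$ be the last sum. Integration over the level sets of $|f|$ gives (6) with constant $Sn^{1/d-1}$. If $n<1/\theta_0$, any numbering works, by the case $j=0$ of Lemma 2.

Otherwise choose $\theta$ in the proof of Theorem 1 so that $m_l=1/n$ for some $l$. In Lemma 1 we may take $\mathcal P_l$ to consist of the indicators of the vertices, obtain the finer levels by dividing cells into $b$ equal copies, and obtain the coarser levels from Lemma 5. Then $\Phi$ spends one interval of length $1/n$ at each vertex. Apply C2) with $h=r/n$. □

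**Remark 3.** The implication 2) ⇒ 3) fails for $d<p$. On a graph with two vertices and one edge, (6) holds for every $d$. But a nonconstant two-valued function $g$ has $\omega_p(g,h)\ge ch^{1/p}$ for some $c>0$. The cases $d=p$ and $p>2$ are not settled here.

## 4. Regression estimation along the curve

Let $p=2$ and $d>2$, and suppose that (3) holds with constant $S$. Let $\Phi$ be the curve of Theorem 2. For $0<\alpha\le1$, let $\mathcal F(\alpha,L)$ consist of those $f\in L_2(\mu)$ for which

$$\inf_u\big\{\|f-u\|_2+\tau S\,\mathcal E(u)^{1/2}\big\}\le L\tau^\alpha,\qquad0<\tau\le1 .$$

The class $\mathcal F(1,L)$ contains the energy ball $S^2\mathcal E(f)\le L^2$. On the cube with the Dirichlet integral, $\mathcal F(\alpha,L)$ contains a ball of the class $\mathrm{Lip}\,\alpha$ used in [18].

Elements of $L_2(\mu)$ have no values at prescribed points, so we use a stratified design. Let $T_i=[(i-1)/n,i/n)$, draw $t_i$ uniformly from $T_i$, and put $x_i=\Phi(t_i)$. The errors in (1) are centred, uncorrelated and independent of the design, with variances at most $\sigma^2$.

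Define $\tilde f_n(x)$ as the conditional mean of $\hat g_n(t)$ given $\Phi(t)=x$, where $t$ is uniform on $[0,1]$. This replaces the quasi-inverse of $\Phi$ used in [18].

THEOREM 3. *Under these assumptions, for $1\le N\le n^2$,*

$$\sup_{f\in\mathcal F(\alpha,L)}\mathbb E\|\tilde f_n-f\|_2^2\le C_d\Big(L^2N^{-\alpha/d}+\frac{\sigma^2\sqrt N}{n}\Big).$$

*For $N=\lceil n^{2d/(d+2\alpha)}\rceil$ the risk is at most $C_d(L^2+\sigma^2)\,n^{-2\alpha/(d+2\alpha)}$. The curve does not depend on $n$, $\alpha$, $L$ or $\sigma$.*

P r o o f. Let $g=f\circ\Phi$. By C1) and Jensen's inequality, $\|\tilde f_n-f\|_2\le\|\hat g_n-g\|_2$. By C1) and C2), with $\tau=h^{1/d}$,

$$\omega_2(g,h)\le CLh^{\alpha/d}. \tag{10}$$

Let $g_n$ and $e_n$ take the values $g(t_i)$ and $\varepsilon_i$ on $T_i$. Then

$$\hat g_n-g=R_Ne_n+R_N(g_n-g)+(R_Ng-g).$$

The functions $\sqrt n\,1_{T_i}$ are orthonormal, so AR 4 gives

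$$\mathbb E\|R_Ne_n\|_2^2\le\frac{\sigma^2}{n}\operatorname{tr}R_N^2\le\frac{C\sigma^2\sqrt N}{n}.$$

The operator $R_N$ is a contraction, and

$$\mathbb E\|g_n-g\|_2^2=n\sum_i\int_{T_i}\int_{T_i}(g(t)-g(t'))^2\,dt\,dt'\le2\,\omega_2(g,1/n)^2 .$$

Finally, $\|R_Ng-g\|_2\le C\omega_2(g,N^{-1/2})$ by AR 4. Insert (10). □

On the cube this is the optimal rate of Stone [20]. Estimators built from a heat semigroup can reach the same rate. Theorem 3 shows that, once $\Phi$ is fixed, the univariate smoother (2) reaches it on every space satisfying these assumptions.

## Appendix A

The auxiliary results below are known. We identify positive operators with their quadratic forms, and write $\preceq$ for the order between them.

**AR 1.** *Let $\mathcal A$ be a family of continuous affine functions on a compact convex set, closed under multiplication by nonnegative numbers. If every finite sum of members of $\mathcal A$ has a nonpositive infimum, then there is a point at which all members are nonpositive.*

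Suppose not. By compactness, some $m$ members are never simultaneously nonpositive. Strictly separating their joint range from the nonpositive orthant of $\mathbb R^m$ gives a nonnegative combination with a positive infimum, a contradiction.

**AR 2.** *Let $Z_1,\dots,Z_r$ be independent random positive operators on a separable Hilbert space, each taking finitely many values. Suppose that $\operatorname{tr}Z_i\le\epsilon$ and $\sum_i\mathbb EZ_i\preceq aI$. Then, for some outcome,*

$$\sum_iZ_i\preceq\sum_i\mathbb EZ_i+(2\sqrt{a\epsilon}+\epsilon)I\preceq(\sqrt a+\sqrt\epsilon)^2I .$$

For rank one this is the main theorem of [13]. The extension to any rank is due to M. Cohen and to Brändén [3]; see also [2]. We recall its derivation from [13].

There are finitely many outcomes, so it suffices to treat finite-dimensional compressions. After adding deterministic summands of trace at most $\epsilon$ and rescaling, we may assume that $\sum_i\mathbb EZ_i=I$. For positive matrices $A_i$, the monic polynomial

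$$\chi[A](x)=\prod_i(1-\partial_{z_i})\det\Big(xI+\sum_iz_iA_i\Big)\Big|_{z=0}$$

is affine in each $A_i$, and its roots sum to $\sum_i\operatorname{tr}A_i$. The following facts are found in [13, Sections 3-5].

- $\chi[A]$ is real-rooted. Denote its largest root by $\lambda[A]$.
- If all ranks are at most one, $\chi[A]$ is the characteristic polynomial of $\sum_iA_i$.
- If $\sum_iA_i=I$ and $\operatorname{tr}A_i\le\epsilon$, then $\lambda[A]\le(1+\sqrt\epsilon)^2$.
- If all convex combinations of finitely many monic polynomials of equal degree are real-rooted, then the largest root of any such combination is at least the largest root of one of the polynomials.

Fixing the $Z_i$ one at a time thus gives an outcome with $\lambda[Z]\le(1+\sqrt\epsilon)^2$. It remains to see that $\|\sum_iA_i\|\le\lambda[A]$.

First, $\lambda$ is monotone in each argument. Replace $A_1$ by $A_1+tB$ with $0\ne B\succeq0$. The largest root $\lambda(t)$ is continuous and tends to infinity with $t$. If $\lambda(1)<\lambda(0)$, then $\lambda(0)$ is a root for two values of $t$. It is then a root for all $t$, including $t=1$, which is impossible.

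Now let $v$ be a top eigenvector of $\sum_iA_i$. Replace each $A_i$ by $A_ivv^TA_i/\langle v,A_iv\rangle\preceq A_i$, or by $0$ if the denominator vanishes. These matrices have rank at most one, and their sum has the same quadratic form at $v$. This proves the claim.

**AR 3.** (cf. [16], [2]) *Let $T_y$, $y\in X$, be a measurable family of positive operators on a separable Hilbert space. Suppose that $\operatorname{tr}T_y\le M$, where $M\ge1$, and that $T=\int T_y\,d\mu\preceq I$. Then there are $r\le CM$ points $y_i$, with $C$ absolute, such that*

$$\Big\|\frac1r\sum_{i=1}^rT_{y_i}-T\Big\|\le\frac14 .$$

*The points can be chosen outside any given null set.*

The law of large numbers in the Hilbert-Schmidt norm gives a sample with error at most $1/8$, whose size is a large power of two. Suppose that a sample of even size $r\ge M$ has mean $\bar T\preceq2I$. Pair its operators. For each pair $(T',T'')$, let $Z$ be $\frac2r(T'\oplus T'')$ or $\frac2r(T''\oplus T')$ with equal probabilities.

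By AR 2, the sample splits into two halves whose means are both $\preceq\bar T+10\sqrt{M/r}\,I$. These means average to $\bar T$, so each is within $10\sqrt{M/r}$ of $\bar T$. Repeat the halving. The errors form a geometric series, whose sum is below $1/8$ if we stop at a size comparable to a large absolute multiple of $M$.

**AR 4.** *For $N\ge1$, the operator $R_N$ is a contraction of $L_2[0,1]$, $\operatorname{tr}R_N^2\le C\sqrt N$, and $\|g-R_Ng\|_2\le C\omega_2(g,N^{-1/2})$.*

By [6], the Legendre polynomials are eigenfunctions of $R_N$. The eigenvalues are $\lambda_k=\prod_{j=1}^k\big(1-\frac{2j}{N+1+j}\big)$ for $k\le N$, and $0$ for $k>N$. Hence

$$0\le\lambda_k\le e^{-k^2/(2N+1)},\qquad1-\lambda_k\le\frac{k(k+1)}{N+1}.$$

The first bound gives the first two claims. The second, with the Legendre equation, gives $\|u-R_Nu\|_2^2\le(N+1)^{-1}\int_0^1t(1-t)u'(t)^2\,dt$. It remains to use $\inf_u\{\|g-u\|_2+h\|u'\|_2\}\le C\omega_2(g,h)$, for which see [7, Chapter 6].

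## Appendix B

Here we prove Lemma 1. Constants depend only on $\gamma$. Jensen's inequality gives $\|f-K_jf\|_2^2\le D_j(f)$. Since $D_j(f)=2\langle f,(I-K_j)f\rangle$ and $\|K_j\|\le1$, the spectral theorem gives $D_j(K_jf)\le D_j(f)$. On functions of mean zero, $Q_j^{1/2}$ is a Hilbert norm equivalent to the $L_2$ norm, because $K_0=1$.

The first step bounds a single average. It supplies all the trace bounds needed for AR 2 and AR 3.

**Lemma 3.** *If $m\le2^{-j}$ and $a$ is a probability density with $a\le1/m$, then*

$$m\,\langle a-1,f\rangle^2\le C_1Q_j(f).$$

P r o o f. Put $a_{j+1}=a$ and $a_i=K_ia_{i+1}$ for $i=j,\dots,0$. These are probability densities, and $a_0=1$. For $0\le i\le j$ we have $\|a_{i+1}\|_2^2\le\|a_{i+1}\|_\infty\le2^{i+1-j}/m$. Therefore

$$|\langle a-1,f\rangle|\le\sum_{i=0}^j|\langle a_{i+1},f-K_if\rangle|\le\sqrt{2/m}\,\sum_{i=0}^j2^{-(j-i)/2}D_i(f)^{1/2}.$$

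Apply the Schwarz inequality, using $\gamma<1$. □

The second step constructs a partition at one scale.

**Lemma 4.** *There is $c_0\in(0,1]$ such that, for each $j$, some soft partition $\mathcal Q$ has all masses at least $c_02^{-j}$ and satisfies $V(\mathcal Q,f)\le CQ_j(f)$ for all $f\in L_2(\mu)$.*

P r o o f. Write $K=K_j$, $Q=Q_j$ and $k_y=K(y,\cdot)$.

*Choice of centres.* Let

$$\Gamma_y(f)=\int k_y(x)\big(Kf(x)-Kf(y)\big)^2\,d\mu(x).$$

Consider the Hilbert space of pairs $(u,f)$, where $f$ has mean zero, with squared norm $\|u\|_2^2+Q(f)$. On it define the forms $T_y(u,f)=\langle k_y,u\rangle^2+\Gamma_y(f)$. Their integral over $y$ is

$$\|Ku\|_2^2+D_j(Kf)\le\|u\|_2^2+Q(f).$$

By Lemma 3, the functional $f\mapsto\langle k_x-k_y,f\rangle$ has squared norm at most $4C_12^j$. Hence $\operatorname{tr}T_y\le(1+4C_1)2^j$.

AR 3 now gives points $y_1,\dots,y_r$ with $r\le C2^j$. Put $k_i=k_{y_i}$ and $c_i(u)=\langle k_i,u\rangle$. For all $u,f\in L_2(\mu)$,

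$$\|Ku\|_2^2-\tfrac14\|u\|_2^2\le\frac1r\sum_ic_i(u)^2\le2\|u\|_2^2,\qquad\frac1r\sum_i\Gamma_{y_i}(f)\le2Q(f). \tag{11}$$

*Reserving mass for each centre.* By (11), the matrix $G_{il}=\langle k_i,k_l\rangle/r$ has norm at most $2$. So every principal submatrix has a row with sum at most $2$. Place the corresponding point last, remove it, and repeat. This renumbers the points so that $\sum_{l\le i}G_{il}\le2$ for every $i$. Put

$$s_i=\frac1r\sum_{l\le i}k_l,\qquad q_i=\frac{k_i}{r(1+s_i)^2}\le\frac1{1+s_{i-1}}-\frac1{1+s_i}.$$

Then $\sum_iq_i\le1$. Since $\int k_is_i\,d\mu\le2$, Jensen's inequality gives $|q_i|\ge1/(9r)$. Since $q_i\le k_i/r$, we also have

$$\sum_i\int q_i\,(f-c_i(f))^2\,d\mu\le2\|f-Kf\|_2^2+\frac2r\sum_i\Gamma_{y_i}(f)\le6Q(f). \tag{12}$$

*Distributing the remaining mass.* Combine $\|u\|_2^2\le2\|Ku\|_2^2+2Q(u)$ with the lower bound in (11). Then use $1/r\le9|q_i|$ and (12). The result is

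$$\|u\|_2^2\le\frac4r\sum_ic_i(u)^2+4Q(u)\le72\sum_i\int q_iu^2\,d\mu+436\,Q(u). \tag{13}$$

Let $F=(f_1,\dots,f_m)$ be a finite family, and put $u(x)=\min_i|F(x)-c_i(F)|$, with the Euclidean norm. Since $|u(x)-u(y)|\le|F(x)-F(y)|$, we have $Q(u)\le\sum_lQ(f_l)$. By (12), $\sum_i\int q_iu^2\,d\mu\le6\sum_lQ(f_l)$. Hence (13) gives $\|u\|_2^2\le868\sum_lQ(f_l)$.

Thus assigning each $x$ to a nearest $c_i(F)$ has total squared error at most $868\sum_lQ(f_l)$. The families $(w_1,\dots,w_r)$ of nonnegative functions with sum $1$ form a convex weak-$*$ compact set. By AR 1, one such family satisfies

$$\sum_i\int w_i\,(f-c_i(f))^2\,d\mu\le868\,Q(f)\qquad\text{for all }f\in L_2(\mu). \tag{14}$$

Let $\mathcal Q$ have the cells $q_i+(1-\sum_lq_l)w_i$. Their masses are at least $1/(9r)$. By (12) and (14), $V(\mathcal Q,f)\le874\,Q(f)$. □

The partitions of Lemma 4 are not nested. The third step uses one of them as a guide for merging an existing partition. The factor $25$ below does not depend on $b$, which is what allowed a large $b$ to absorb it in Theorem 1.

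**Lemma 5.** *Let $b\ge4$ be an integer and $48bm\le c_02^{-j}$. Suppose that all masses in $\mathcal P$ lie in $[m,3m]$. Then its cells can be merged into a soft partition $\mathcal P'$ with masses in $[bm,3bm]$, such that*

$$V(\mathcal P',f)\le25\,V(\mathcal P,f)+CQ_j(f)\qquad\text{for all }f\in L_2(\mu).$$

P r o o f. Take $\mathcal Q$ from Lemma 4, so that $|\varphi|\ge48bm$ for $\varphi\in\mathcal Q$. For $\rho\in\mathcal P$ and $\varphi\in\mathcal Q$, put $\pi_{\rho\varphi}=\int\rho\varphi\,d\mu$. The row and column sums of $\pi$ are $|\rho|$ and $|\varphi|$. Let

$$W(f)=\sum_{\rho,\varphi}\pi_{\rho\varphi}(f_\rho-f_\varphi)^2\le2V(\mathcal P,f)+2V(\mathcal Q,f).$$

Let $H$ be the space of functions of mean zero, with the Hilbert norm given by $\|f\|_H^2=W(f)+12C_1Q_j(f)$. The densities $\rho/|\rho|$ and $\varphi/|\varphi|$ are bounded by $1/m$. By Lemma 3, the rank one form

$$\Delta_{\rho\varphi}(f)=|\rho|\,(f_\rho-f_\varphi)^2$$

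has trace at most $1$ on $H$.

*Each $\varphi$ receives $b$ cells of its own.* Let each $\varphi$ draw $b$ cells $\rho$ with probabilities $\pi_{\rho\varphi}/|\varphi|$, all draws being independent. To each draw attach the form

$$Z(z,f)=z_\rho^2+\tfrac14\Delta_{\rho\varphi}(f)\qquad\text{on }\mathbb R^{\mathcal P}\oplus H .$$

Its trace is at most $5/4$. Since $b|\rho|/|\varphi|\le1/16$ for all $\rho$ and $\varphi$, the expected sum of these forms is $\preceq I/16$.

We have $(1/4+\sqrt{5/4})^2<2$. So AR 2 gives an outcome whose sum has norm less than $2$. The coefficient of $z_\rho^2$ in this sum is the number of times $\rho$ was drawn. Hence no cell is drawn twice. Assign each drawn cell to the $\varphi$ that drew it. The forms $\Delta_{\rho\varphi}(f)$ of these assignments sum to at most $8\|f\|_H^2$.

*The other cells are assigned.* Let each $\rho$ independently draw one $\varphi$ with probabilities $\pi_{\rho\varphi}/|\rho|$. The expected sum of the forms $\Delta_{\rho\varphi}$ is $W\preceq I$. By AR 2, for some outcome their sum is at most $4\|f\|_H^2$. Use this outcome for the cells not yet assigned.

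*Regrouping.* The group of cells assigned to each $\varphi$ has mass at least $bm$. Split it by collecting cells until the mass reaches $bm$, repeating this, and adding the final remainder to the last subgroup. All subgroups have masses between $bm$ and $2bm+3m\le3bm$. Their sums form $\mathcal P'$.

Let $\varphi(\rho)$ denote the assignment. The mean is the best constant approximation, so

$$V(\mathcal P',f)\le\sum_\rho\int\rho\,(f-f_{\varphi(\rho)})^2\,d\mu=V(\mathcal P,f)+\sum_\rho\Delta_{\rho\varphi(\rho)}(f)\le V(\mathcal P,f)+12\|f\|_H^2 .$$

The bounds for $W$ and $V(\mathcal Q,f)$ complete the proof. □

P r o o f  o f  L e m m a 1. Put $\theta_0=c_0/48$ and fix a depth $J$. Take the partition of Lemma 4 with $j=kJ$, and divide each cell into equal copies with masses in $[m_J,3m_J]$. This does not change $V$. Call the result $\mathcal P_J^J$.

For $l=J-1,\dots,0$, obtain $\mathcal P_l^J$ from $\mathcal P_{l+1}^J$ by Lemma 5, with $m=m_{l+1}$ and $j=kl$. Then

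$$V(\mathcal P_l^J,f)\le C\sum_{i=l}^J25^{\,i-l}Q_{ki}(f).$$

Level $l$ has at most $1/m_l$ cells. By a diagonal argument, there is a sequence $J\to\infty$ along which, at each level, the number of cells and the pattern of merging are eventually constant, and each cell converges weak-$*$ in $L_\infty(\mu)$. The limits are nested soft partitions with the required masses. The expression

$$V(\mathcal P,f)=\|f\|_2^2-\sum_{\rho\in\mathcal P}\frac{\langle\rho,f\rangle^2}{|\rho|}$$

is continuous under this convergence, and (4) follows. □
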